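# On Necessary and Sufficient Conditions for the Correctness of Monadic Backward Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward induction solves a finite-horizon sequential decision problem (SDP) by optimising a nested value function, whereas the decision maker wants to optimise a measure of the total reward. For SDPs whose uncertainty is described by a monad, Brede and Botta gave three equations that, together with monotonicity, make the method correct. They asked whether these conditions are necessary.

We show that none of them is, and we replace them by two order-theoretic conditions. For every monad, the new conditions are equivalent to correctness on all SDPs, and also to correctness on two-step SDPs. This holds if the terminal value is right neutral for the addition of rewards and, further, that addition is associative, or the measure fixes sure rewards, or the measure has finite range. Right neutrality alone is not enough: then no finite list of first-order conditions characterises correctness, even for deterministic problems.

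For additive real rewards and non-constant measures that are Lebesgue measurable on sure rewards, the original conditions are necessary up to an additive constant. In this setting we determine all correct measures for non-empty lists and for every finitary commutative monad.

## 1 Introduction

Backward induction (Bellman, 1957) is the standard method for finite-horizon *sequential decision problems* (SDPs). In the framework of Botta, Jansson and Ionescu (2017), the *BJI-framework*, it is formulated for an arbitrary monad of uncertainty and an arbitrary *measure* that turns uncertain rewards into values.

Brede and Botta (2021) proved that the algorithm maximises the *measured total reward* if, in addition to the monotonicity assumptions of the framework, the measure is an Eilenberg-Moore algebra and adding a reward is a homomorphism. In their Sec. 7 they leave open whether these conditions are necessary. Rosas, Hyland and Polani (2026) derive generalised Bellman equations from sufficient conditions of a similar kind.

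Converse results are known for probability distributions. Marthe, Garivier and Vernade (2023) show that the Wasserstein-continuous functionals optimised by *distributional* dynamic programming are, up to monotone transformation, the expected value and the exponential utilities. Ávila Pires et al. (2025) give necessary and sufficient conditions for a variant whose states record past rewards. Both algorithms propagate whole distributions instead of single values. Related classifications are due to Kupper and Schachermayer (2009) for time-consistent risk measures and to Benyamine et al. (2026) for uncertain transition probabilities.

For general monads, three questions remain:

- For exactly which measures is backward induction correct?
- Can correctness be tested on problems of bounded horizon?
- Which correct measures exist when rewards are numbers?

Our contributions are the following.

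- We give two conditions, *independence* and *reflection*, that characterise correctness for an arbitrary monad, and we show that two steps suffice to test it (Theorem 1). We assume a right neutral terminal value and one of three alternative hypotheses, for instance that rewards form a monoid. The theorem also has an unconditional part, which contains the optimality theorem of Brede and Botta.
- We show that such hypotheses cannot simply be omitted (Theorem 11).
- For additive real rewards, we prove that a non-constant correct measure fulfils the original conditions after subtraction of a constant, provided that it is measurable on sure rewards (Theorem 3).
- In the same setting we classify the correct measures for all finitary commutative monads at once (Theorem 4), and for non-empty lists (Corollary 5).

Secs. 2–4 introduce examples, the framework and the notion of correctness. The results are stated in Sec. 5, proved in Sec. 6 and the appendices, and discussed in Sec. 7. We work in classical set theory with choice. The proofs have not been machine-checked.

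## 2 Finite-horizon Sequential Decision Problems

At each step of an SDP, a decision maker observes a state and selects a control. The result is a monadic structure of next states, such as a list or a distribution, and each transition earns a reward. Rewards are added along trajectories, and the measure evaluates the resulting structure of totals.

The following three measures are defined on non-empty lists, with ordinary addition of rewards.

**Example 1** (*A target level*). Rewards are natural numbers, and the worst case matters only up to a target $L\ge1$. The measure is $\mu\mapsto\min(L,\min\mu)$.

**Example 2** (*A fixed bonus*). Rewards are natural numbers and the measure is $\mu\mapsto1+\max\mu$. This is the function *maxListVar*, which Brede and Botta give as a violation of their conditions.

**Example 3** (*Two accounts*). Rewards are pairs of integers, ordered lexicographically. The measure returns $(0,1+w)$, where $w$ is the least second component in the list.

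## 3 The BJI-framework

### 3.1 Problem specification components

We separate the way outcomes are judged from the individual problem. A *criterion* consists of

- a monad $M$ on sets, with operations $\mathit{pure}$, $\mathit{map}$, $\mathit{join}$ and $\mathbin{>\!\!>\!\!=}$;
- a set $\mathit{Val}$ with a binary operation $\oplus$, an element $\mathit{zero}$ and a total preorder $\sqsubseteq$;
- a function $\mathit{meas}:M\,\mathit{Val}\to\mathit{Val}$.

We write $u\sim v$ if $u\sqsubseteq v\sqsubseteq u$. For $\mu\in M\,\mathit{Val}$ we abbreviate $\mathit{map}\,(v\,\oplus)\,\mu$ to $v\oplus\mu$. The measure of sure rewards is
$$\varphi=\mathit{meas}\circ\mathit{pure}.$$

An *SDP* over a criterion consists of state sets $X_t$, non-empty control sets $Y_t(x)$, transitions $\mathit{next}\;t\,x\,y\in M X_{t+1}$ and rewards $\mathit{reward}\;t\,x\,y:X_{t+1}\to\mathit{Val}$.

Brede and Botta require transitions to be non-empty, and non-emptiness to be preserved by the monad operations. The non-empty structures then form a monad, and no other structures are ever measured. We take $M$ to be that monad.

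### 3.2 Problem solution components

A *policy* for step $t$ selects a control in every state of $X_t$. It is convenient to unfold a policy sequence into a tree.

The only *plan* of depth $0$ is $\mathit{stop}$. A plan of depth $n+1$ is a triple $T=(k,r,(T_x)_{x\in X})$, where $X$ is a set, $k\in MX$, the $r_x$ are values and the $T_x$ are plans of depth $n$. The empty policy sequence unfolds to $\mathit{stop}$. In state $x$, the sequence $p::ps$ unfolds to the triple formed by $\mathit{next}\;t\,x\,(p\,x)$, by $\mathit{reward}\;t\,x\,(p\,x)$ and by the unfoldings of $ps$.

The value function is given by $\mathit{val}\;\mathit{stop}=\mathit{zero}$ and
$$\mathit{val}\,T=\mathit{meas}\,(\mathit{top}\,T),\qquad \mathit{top}\,T=\mathit{map}\,(x\mapsto r_x\oplus\mathit{val}\,T_x)\,k .$$
We write $\mathit{val}\;ps\;x$ for the value of the unfolding of $ps$ in $x$.

The empty sequence is *greedy*. The sequence $p::ps$ is greedy if $ps$ is greedy and $\mathit{val}\,(p'::ps)\,x\sqsubseteq\mathit{val}\,(p::ps)\,x$ for all $p'$ and $x$. Backward induction returns a greedy sequence. The framework leaves tie-breaking unspecified, so with finite control sets every greedy sequence is a possible output.

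## 4 Correctness for monadic backward induction

### 4.1 The measured total reward

For $k\in MX$ and families $r_x\in\mathit{Val}$, $\mu_x\in M\,\mathit{Val}$, put
$$k\star_r\mu=k\mathbin{>\!\!>\!\!=}(x\mapsto r_x\oplus\mu_x).$$
The structure of total rewards of a plan and its *measured total reward* are
$$\mathit{ret}\;\mathit{stop}=\mathit{pure}\;\mathit{zero},\qquad \mathit{ret}\,T=k\star_r(\mathit{ret}\,T_x)_x,\qquad \mathit{val}'\,T=\mathit{meas}\,(\mathit{ret}\,T).$$
This is the function $\mathit{val}'$ of Brede and Botta. Their structure of reward sums along trajectories obeys the recursion for $\mathit{ret}$, by their *headTrjLemma* and the monad laws.

A criterion is *correct at horizon $n$* if, in every SDP over it, every greedy sequence $ps$ of length $n$ satisfies
$$\mathit{val}'\,ps'\,x\sqsubseteq\mathit{val}'\,ps\;x$$
for all initial states $x$ and all sequences $ps'$ for the same steps. It is *correct* if this holds for all $n$. When the other components are understood, we also call the measure correct.

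### 4.2 The problem with the three conditions

Brede and Botta prove correctness from monotonicity of $\oplus$ and the following conditions.

- **(Mon)** If $f\,x\sqsubseteq g\,x$ for all $x$, then $\mathit{meas}\,(\mathit{map}\,f\,k)\sqsubseteq\mathit{meas}\,(\mathit{map}\,g\,k)$.
- **(C1)** $\varphi=\mathit{id}$.
- **(C2)** $\mathit{meas}\circ\mathit{map}\;\mathit{meas}=\mathit{meas}\circ\mathit{join}$.
- **(C3)** $\mathit{meas}\,(v\oplus\mu)=v\oplus\mathit{meas}\,\mu$.

Example 1 violates (C1) and (C3). Example 2 violates (C1) and, on $[[0]]$, also (C2). Example 3 violates all four conditions; for (Mon), compare the sure rewards $(0,1)$ and $(1,0)$. Nevertheless, all three criteria are correct, as we shall see in Sec. 5.1.

## 5 Correctness conditions

A *compound* is a triple $K=(k,r,\mu)$ as in Sec. 4.1. It can be measured in two stages or in one:
$$\mathit{nest}\,K=\mathit{meas}\,(\mathit{map}\,(x\mapsto r_x\oplus\mathit{meas}\,\mu_x)\,k),\qquad \mathit{flat}\,K=\mathit{meas}\,(k\star_r\mu).$$
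We write $\langle v,\mu\rangle$ for the compound over a one-point set $\{*\}$ with $k=\mathit{pure}\,*$, reward $v$ and structure $\mu$. Thus
$$\mathit{nest}\langle v,\mu\rangle=\varphi(v\oplus\mathit{meas}\,\mu),\qquad \mathit{flat}\langle v,\mu\rangle=\mathit{meas}\,(v\oplus\mu).\tag{1}$$

Our two conditions range over all compounds.

**Condition I (independence).** If $\mathit{meas}\,\mu_x\sqsubseteq\mathit{meas}\,\nu_x$ for all $x$, then $\mathit{flat}\,(k,r,\mu)\sqsubseteq\mathit{flat}\,(k,r,\nu)$.

**Condition R (reflection).** If $\mathit{nest}\,K\sqsubseteq\mathit{nest}\,K'$, then $\mathit{flat}\,K\sqsubseteq\mathit{flat}\,K'$.

Reflection follows from the stronger condition

**Condition E (equivalence).** $\mathit{nest}\,K\sim\mathit{flat}\,K$.

Condition I is a monadic form of a familiar requirement. It appears as monotonicity in deterministic dynamic programming (Karp and Held, 1967), as the independence axiom in dynamic choice (Hammond, 1988), and as the independence and translation properties of Marthe et al. (2023). Condition R accounts for the fact that the algorithm passes back a single value.

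**Theorem 1.** *Let $M$ be any monad and let $v\oplus\mathit{zero}=v$ for all $v$. Assume at least one of the following:*

- *(a) $\oplus$ is associative;*
- *(b) (C1) holds;*
- *(c) $\mathit{meas}$ takes finitely many values up to $\sim$.*

*Then these statements are equivalent:*

1. *The criterion is correct.*
2. *The criterion is correct at horizon $2$.*
3. *Conditions I and R hold.*

*In cases (b) and (c), R is equivalent to E.*

*Moreover, I and E imply correctness for every criterion, without any of the above hypotheses.*

Case (b) covers non-associative operations such as discounting, $r\oplus v=r+\gamma v$. The other conclusion of Brede and Botta, the equality of the two value functions, also has an exact form.

**Proposition 2.** *Let $\mathit{zero}$ be right neutral. Then $\mathit{val}=\mathit{val}'$ in all SDPs if and only if $\varphi(\mathit{zero})=\mathit{zero}$ and $\mathit{nest}=\mathit{flat}$. If $\mathit{zero}$ is also left neutral, then $\mathit{nest}=\mathit{flat}$ is equivalent to (C2) together with*
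$$\mathit{meas}\,(v\oplus\mu)=\varphi(v\oplus\mathit{meas}\,\mu).\tag{2}$$

### 5.1 Examples and counter-examples

Conditions (C2) and (C3) give
$$\mathit{flat}\,K=\mathit{meas}\,(\mathit{map}\,(x\mapsto\mathit{meas}\,(r_x\oplus\mu_x))\,k)=\mathit{nest}\,K,$$
and the monotonicity assumptions then give I. So the last part of Theorem 1 yields the optimality theorem of Brede and Botta, without (C1).

In Examples 1–3, $\mathit{flat}\,K$ is a non-decreasing function of the values $\mathit{meas}\,\mu_x$, so I holds. Further, $\mathit{nest}\,K$ equals $\mathit{flat}\,K$, $\mathit{flat}\,K+1$ and $\mathit{flat}\,K+(0,1)$, respectively, so R holds. All three criteria are therefore correct, and **none of (C1), (C2), (C3) and (Mon) is necessary**. In Example 1 we even have $\mathit{val}=\mathit{val}'$.

### 5.2 Impact on numerical measures

With numerical rewards there is much less room. By *real rewards* we mean $(\mathit{Val},\oplus,\mathit{zero},\sqsubseteq)=(\mathbb R,+,0,\le)$. We call a measure *standard* if it fulfils (C1)–(C3) and (Mon).

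**Theorem 3.** *Let $M$ be any monad. Let $(\mathit{Val},\oplus,\mathit{zero})$ be a cancellative commutative monoid, written additively, and let $\sqsubseteq$ be a translation-invariant total order. Put $c=\varphi(0)$.*

*(a) If $\varphi$ is injective, the criterion is correct if and only if (Mon) and (C3) hold and, for all $\xi\in M(M\,\mathit{Val})$,*
$$\mathit{meas}\,(\mathit{map}\;\mathit{meas}\;\xi)=\mathit{meas}\,(\mathit{join}\,\xi)+c.\tag{3}$$

*(b) For real rewards and Lebesgue measurable $\varphi$, the criterion is correct if and only if $\mathit{meas}$ is constant or $\mathit{meas}-c$ is standard.*

Under (Mon), $\varphi$ is monotone and hence measurable. So part (b) applies to every measure that the BJI-framework admits for real rewards. Brede and Botta observe that the sum and the average of a list violate their conditions. By Theorems 1 and 3, backward induction itself fails for both, already at horizon $2$.

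We next determine the standard measures. A monad is *finitary* if every element of $MX$ has the form $\mathit{map}\;i\;k$ with $k\in M\{1,\dots,n\}$ for some $n$. It is *commutative* if, for all $k$ and $l$,
$$k\mathbin{>\!\!>\!\!=}(x\mapsto\mathit{map}\,(y\mapsto(x,y))\,l)\;=\;l\mathbin{>\!\!>\!\!=}(y\mapsto\mathit{map}\,(x\mapsto(x,y))\,k).$$
A *monad morphism* is a family of maps that preserves $\mathit{pure}$ and $\mathbin{>\!\!>\!\!=}$.

For $\lambda\in[-\infty,\infty]$ we define a monad $W_\lambda$ with a measure $e_\lambda$.

- For real $\lambda\ne0$, $W_\lambda X$ consists of the finitely supported non-zero functions $a:X\to[0,\infty)$. Here $\mathit{pure}\,x$ is the indicator of $x$, and
$$(a\mathbin{>\!\!>\!\!=}f)(y)=\sum_x a(x)f(x)(y),\qquad e_\lambda(a)=\frac1\lambda\log\sum_v a(v)\,e^{\lambda v}.$$
- For $\lambda=\pm\infty$, we use the same sets and replace the sum in $\mathbin{>\!\!>\!\!=}$ by a maximum. With $v$ ranging over the support of $a$,
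$$e_{\infty}(a)=\max_v\,(v+\log a(v)),\qquad e_{-\infty}(a)=\min_v\,(v-\log a(v)).$$
- $W_0X$ consists of the pairs $(d,a)$ of a real number and a finitely supported probability distribution. Here $\mathit{pure}\,x$ pairs $0$ with the point mass at $x$. For $f(x)=(d_x,a_x)$,
$$(d,a)\mathbin{>\!\!>\!\!=}f=\Big(d+\sum_x a(x)d_x,\ \sum_x a(x)a_x\Big),\qquad e_0(d,a)=d+\sum_v a(v)\,v .$$

**Theorem 4.** *Let $M$ be finitary and commutative, let rewards be real and let $\varphi$ be measurable. The criterion is correct if and only if $\mathit{meas}$ is constant or*
$$\mathit{meas}=c+e_\lambda\circ\theta$$
*for some $c\in\mathbb R$, some $\lambda\in[-\infty,\infty]$ and some monad morphism $\theta:M\to W_\lambda$.*

For particular monads the answer can be made explicit. Lists are not commutative and need a separate argument.

**Corollary 5.** *For real rewards and measurable $\varphi$, the non-constant correct measures are, up to an additive constant, exactly the following.*

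- *(a) Non-empty finite sets: the minimum and the maximum.*
- *(b) Finitely supported distributions: the minimum and maximum of the support, the expected value, and $\lambda^{-1}\log\mathbb E\,e^{\lambda v}$ for real $\lambda\ne0$.*
- *(c) Normalised fuzzy sets, that is, the submonad of $W_\infty$ given by $\max a=1$: the measures $\max_v(v+\kappa\log a(v))$ and $\min_v(v-\kappa\log a(v))$. Here $\kappa\in[0,\infty]$, $v$ ranges over the support, and $\infty\cdot0=0$.*
- *(d) Non-empty lists: the minimum, the maximum, the first entry, the last entry, and $\lambda^{-1}\log\sum_i e^{\lambda v_i}$ for real $\lambda\neq0$.*

*For non-empty lists over $(\mathbb N,+,0,\le)$ with unbounded $\varphi$, the correct measures are exactly the first four in (d), plus a constant in $\mathbb N$.*

## 6 Correctness Proofs

### 6.1 Deterministic case

Without (C1), the functions $\mathit{val}$ and $\mathit{val}'$ may differ, so we have to compare the orders they induce. Consider the identity monad and three rewards:
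$$\varphi(r_1\oplus\varphi(r_2\oplus\varphi(r_3))),\qquad \varphi((r_1\oplus r_2)\oplus\varphi(r_3)),\qquad \varphi(r_1\oplus r_2\oplus r_3).$$
The first term is $\mathit{val}$ and the last is $\mathit{val}'$. If $\oplus$ is associative, R carries a comparison of two plans from each term to the next. The middle term is again the value of a plan, with its first two steps merged. We now do the same for an arbitrary monad.

### 6.2 Lemmas

Let $\mathrm R_n$ be the statement that $\mathit{val}\,T\sqsubseteq\mathit{val}\,U$ implies $\mathit{val}'\,T\sqsubseteq\mathit{val}'\,U$ for all plans $T,U$ of depth $n$. At depth $1$ we have $\mathit{top}\,T=\mathit{ret}\,T$. Hence $\mathit{val}\,T=\mathit{val}'\,T$ at that depth, and $\mathrm R_1$ always holds.

**Lemma 6 (Merging steps).** *If $\oplus$ is associative, R implies $\mathrm R_n$ for all $n\ge1$.*

*Proof.* Let $T=(k,r,(T_x))$ have depth $n\ge2$, with $T_x=(k_x,(s_{xy})_y,(T_{xy})_y)$. Define a plan of depth $n-1$, indexed by the pairs $(x,y)$:
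$$T^\circ=\big(k\mathbin{>\!\!>\!\!=}(x\mapsto\mathit{map}\,(y\mapsto(x,y))\,k_x),\ (r_x\oplus s_{xy}),\ (T_{xy})\big).$$
The monad laws and associativity give
$$\begin{aligned}
\mathit{top}\,T^\circ&=k\mathbin{>\!\!>\!\!=}\big(x\mapsto\mathit{map}\,(y\mapsto r_x\oplus(s_{xy}\oplus\mathit{val}\,T_{xy}))\,k_x\big)=k\star_r(\mathit{top}\,T_x)_x,\\
\mathit{ret}\,T^\circ&=k\mathbin{>\!\!>\!\!=}\big(x\mapsto k_x\mathbin{>\!\!>\!\!=}(y\mapsto r_x\oplus(s_{xy}\oplus\mathit{ret}\,T_{xy}))\big)=\mathit{ret}\,T.
\end{aligned}$$
So the compound $K=(k,r,(\mathit{top}\,T_x)_x)$ has $\mathit{nest}\,K=\mathit{val}\,T$ and $\mathit{flat}\,K=\mathit{val}\,T^\circ$.

If $\mathit{val}\,T\sqsubseteq\mathit{val}\,U$, then R gives $\mathit{val}\,T^\circ\sqsubseteq\mathit{val}\,U^\circ$. By induction on the depth, $\mathit{val}'\,T=\mathit{val}'\,T^\circ\sqsubseteq\mathit{val}'\,U^\circ=\mathit{val}'\,U$. ∎

**Lemma 7 (Equivalent values).** *I and E imply $\mathit{val}\,T\sim\mathit{val}'\,T$ at every depth $n\ge1$, and hence $\mathrm R_n$.*

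*Proof.* Depth $1$ was treated above. At greater depth,
$$\mathit{val}\,T=\mathit{nest}\,(k,r,(\mathit{top}\,T_x))\sim\mathit{flat}\,(k,r,(\mathit{top}\,T_x))\sim\mathit{flat}\,(k,r,(\mathit{ret}\,T_x))=\mathit{val}'\,T .$$
The first equivalence is E. The second follows from the induction hypothesis and I, used in both directions. ∎

**Lemma 8 (Exchange).** *I and $\mathrm R_1,\dots,\mathrm R_n$ imply correctness at all horizons up to $n$.*

*Proof.* We use induction on the horizon; horizon $0$ is trivial. Let $p::ps$ be greedy and let $p'::ps'$ be a competitor. By induction, $\mathit{val}'\,ps'\,x'\sqsubseteq\mathit{val}'\,ps\;x'$ for all $x'$. Therefore
$$\mathit{val}'\,(p'::ps')\,x\sqsubseteq\mathit{val}'\,(p'::ps)\,x\sqsubseteq\mathit{val}'\,(p::ps)\,x .$$
The first step is I. The second holds for $\mathit{val}$ by greediness, and so for $\mathit{val}'$ by reflection at that depth. ∎

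**Lemma 9 (Test problems).** *If $\mathit{zero}$ is right neutral, correctness at horizon $2$ implies I and R.*

*Proof.* We use SDPs with one initial state and $X_2=\mathit{Val}$, in which the reward of the second step is the state reached. By right neutrality, a second-step control with transition $\mu$ gives a plan with $\mathit{top}=\mathit{ret}=\mu$. Suppose the first step has transition $k$ and rewards $r$, and is followed in state $x$ by the transition $\mu_x$. The resulting plan satisfies
$$\mathit{val}\,T=\mathit{nest}\,(k,r,\mu),\qquad\mathit{val}'\,T=\mathit{flat}\,(k,r,\mu).\tag{4}$$

For I, offer only $(k,r)$ at the first step, and offer $\mu_x$ and $\nu_x$ in state $x$. If $\mathit{meas}\,\mu_x\sqsubseteq\mathit{meas}\,\nu_x$ for all $x$, then always selecting $\nu_x$ is greedy. Comparison with always selecting $\mu_x$ gives I.

For R, let $X_1$ be the disjoint union of the index sets of $K$ and $K'$. Offer the first stages of $K$ and $K'$ as the two initial controls. In each state of $X_1$, offer only the corresponding second stage. If $\mathit{nest}\,K\sqsubseteq\mathit{nest}\,K'$, then selecting $K'$ is greedy, and correctness gives $\mathit{flat}\,K\sqsubseteq\mathit{flat}\,K'$. ∎

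These problems have at most two controls per state. For finitary $M$ their state sets can be cut down to finite ones, so our necessity results then hold already for finite SDPs.

### 6.3 Correctness of the value function

*Proof of Proposition 2.* Necessity follows from depth $0$ and from (4). For sufficiency, depth $0$ holds by assumption, and by induction
$$\mathit{val}\,T=\mathit{nest}\,(k,r,(\mathit{ret}\,T_x))=\mathit{flat}\,(k,r,(\mathit{ret}\,T_x))=\mathit{val}'\,T.$$

Now let $\mathit{zero}$ be left neutral. For the compound $(\xi,\mathit{zero},\mathit{id})$ indexed by $M\,\mathit{Val}$, the equation $\mathit{nest}=\mathit{flat}$ is (C2). For $\langle v,\mu\rangle$ it is (2).

Conversely, (C2) applied to $\mathit{map}\;\mathit{pure}\;\mu$ gives $\mathit{meas}\circ\mathit{map}\,\varphi=\mathit{meas}$. So (C2) and (2) yield
$$\mathit{flat}\,K=\mathit{meas}\,(\mathit{map}\,(x\mapsto\varphi(r_x\oplus\mathit{meas}\,\mu_x))\,k)=\mathit{nest}\,K.\qquad∎$$

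### 6.4 Correctness of monadic backward induction

*Proof of Theorem 1.* The unconditional part follows from Lemmas 7 and 8. Statement 1 implies 2, and 2 implies 3 by Lemma 9. In case (a), 3 implies 1 by Lemmas 6 and 8. It remains to derive E from R in the other two cases.

In case (b), let $v=\mathit{nest}\,K$. By (1), both $\mathit{nest}$ and $\mathit{flat}$ take the value $v$ on $\langle v,\mathit{pure}\;\mathit{zero}\rangle$. Using R in both directions, we get $\mathit{flat}\,K\sim v$.

In case (c), let $Q$ be the finite chain of $\sim$-classes of values of $\mathit{meas}$. By R, the assignment $[\mathit{nest}\,K]\mapsto[\mathit{flat}\,K]$ is a well-defined monotone map from a subset of $Q$ to $Q$. It is onto, because $\mathit{flat}\,(\mu,\mathit{id},(\mathit{pure}\;\mathit{zero})_v)=\mathit{meas}\,\mu$. Since $Q$ is finite, the map is a monotone bijection of $Q$, and so it is the identity. ∎

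### 6.5 Numerical rewards

**Lemma 10.** *For real rewards, I implies that a measurable $\varphi$ is constant or strictly monotone.*

*Proof.* Apply I to the compounds $\langle\pm t,\mathit{pure}\,v\rangle$. This shows that $\varphi(u)\le\varphi(v)$ if and only if $\varphi(t+u)\le\varphi(t+v)$.

Hence $P=\{t:\varphi(t)\ge\varphi(0)\}$ is closed under addition and $P\cup-P=\mathbb R$. In particular, $P$ has positive measure. By Steinhaus' theorem $P+P$ contains an interval, so $P$ contains a half-line. After replacing $\varphi(t)$ by $\varphi(-t)$ if necessary, $P$ contains all large numbers.

If $t>0$ and $\varphi(t)<\varphi(0)$, then $\varphi(nt)$ decreases strictly in $n$, which is impossible. So $\varphi$ is non-decreasing. If $\varphi(u)=\varphi(v)$ for some $u\neq v$, then $\varphi$ is also periodic, and hence constant. ∎

*Proof of Theorem 3.* Suppose that the criterion is correct. By R and antisymmetry, compounds with equal $\mathit{nest}$ have equal $\mathit{flat}$. By (1) this applies to $\langle v+c,\mu\rangle$ and $\langle v+\mathit{meas}\,\mu,\mathit{pure}\,0\rangle$. Thus
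$$\mathit{meas}\,(v+c+\mu)=\varphi(v+\mathit{meas}\,\mu).\tag{5}$$

(a) With $v=0$ and $\mu=\mathit{pure}\,u$, equation (5) reads $\varphi(c+u)=\varphi(\varphi(u))$. By injectivity, $\varphi(u)=u+c$. Applying (5) to $(v,\mu)$ and to $(0,v+\mu)$ now gives
$$v+\mathit{meas}\,\mu+c=\mathit{meas}\,(v+\mu)+c,$$
which is (C3).

Next let $K=(k,r,\mu)$ and $w=\mathit{nest}\,K$. By (C3), the compounds $(k,r+2c,\mu)$ and $\langle w,\mathit{pure}\,0\rangle$ both have $\mathit{nest}$ equal to $w+2c$. Their values under $\mathit{flat}$ are $\mathit{flat}\,K+2c$ and $w+c$. Therefore
$$\mathit{nest}\,K=\mathit{flat}\,K+c.\tag{6}$$
The case $K=(\xi,0,\mathit{id})$ is (3). Finally, I with $r=0$, $\mu_x=\mathit{pure}\,(f\,x)$ and $\nu_x=\mathit{pure}\,(g\,x)$ gives (Mon).

Conversely, (C3) and (3) give (6) by the calculation of Sec. 5.1. Equation (6) implies R, and together with (Mon) it implies I. So Theorem 1(a) applies.

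(b) Under (C3) we have $\varphi(v)=v+c$, and (3) is equivalent to (C2) for $\mathit{meas}-c$. So the conditions in (a) say exactly that $\mathit{meas}-c$ is standard. Constant measures are trivially correct. By Lemma 10, it only remains to consider a correct measure with constant $\varphi$. Then (5) with $v=-c$ shows that $\mathit{meas}$ is constant. ∎

### 6.6 Commutative monads

Call $f:\mathbb R^n\to\mathbb R$ *topical* if it is non-decreasing and $f(u_1+t,\dots,u_n+t)=f(u)+t$. Such functions are 1-Lipschitz for the maximum norm. Functions $f$ and $h$, possibly of different arities, *commute* if
$$f(i\mapsto h(j\mapsto u_{ij}))=h(j\mapsto f(i\mapsto u_{ij}))$$
for all matrices $u$.

For $a\in W_\lambda X$ and $u:X\to\mathbb R$, put $G_a(u)=e_\lambda(\mathit{map}\,u\;a)$. We call these functions *$\lambda$-forms*. For real $\lambda\ne0$ and for $\lambda=\infty,-\infty,0$, they are respectively
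$$\frac1\lambda\log\sum_x a(x)e^{\lambda u_x},\quad \max_x\,(u_x+\log a(x)),\quad \min_x\,(u_x-\log a(x)),\quad d+\sum_x a(x)u_x .$$
For fixed $\lambda$, a form determines its parameters. For $\lambda=\pm\infty$, one sees this by keeping one argument at $0$ and sending the others to $\mp\infty$.

In Appendix A we prove the following statement.

> **(★)** If any two members of a set of topical functions commute, including each member with itself, then there is a single $\lambda$ such that all members are $\lambda$-forms.

*Proof of Theorem 4.* The displayed formulas give
$$G_{\mathit{pure}\,x}(u)=u_x,\qquad G_{a\mathbin{>\!\!>\!\!=}f}(u)=G_a(x\mapsto G_{f(x)}(u)).\tag{7}$$
These identities and topicality say that $e_\lambda$ is standard. Hence so is $e_\lambda\circ\theta$, and Theorem 3 gives sufficiency.

For necessity, Theorem 3 lets us assume that $m=\mathit{meas}-c$ is standard. For $k\in MX$ put $F_k(u)=m(\mathit{map}\,u\;k)$. By (C1) and (C2), the $F_k$ obey the identities (7).

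For finite non-empty $X$, the $F_k$ are topical by (Mon) and (C3). Any two of them commute, by (7) and the commutativity of $M$. By (★) they are $\lambda$-forms for a common $\lambda$. Since $M$ is finitary and $F_{\mathit{map}\,i\,k}(u)=F_k(u\circ i)$, the same is true for all non-empty $X$. The set $M\emptyset$ is empty, since an element of it would give a translation-invariant structure, contrary to (C3).

So there is a unique $\theta(k)\in W_\lambda X$ with $F_k=G_{\theta(k)}$. Both $F$ and $G$ obey (7), so by uniqueness $\theta$ preserves $\mathit{pure}$ and $\mathbin{>\!\!>\!\!=}$. Taking $X=\mathbb R$ and $u=\mathit{id}$ gives $m=e_\lambda\circ\theta$. ∎

Corollary 5 is derived in Appendix B.

## 7 Discussion

**Category-theoretical perspective.** Let $\mathit{zero}$ be neutral. By I, the relation $\mathit{meas}\,\mu\sim\mathit{meas}\,\nu$ is a congruence of the free algebra $M\,\mathit{Val}$ and is respected by every $(v\,\oplus)$. A correct criterion therefore still has an Eilenberg-Moore algebra on which rewards act by homomorphisms. Its carrier is this quotient, which need not be $\mathit{Val}$.

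**Mutual independence.** Take the identity monad on $\mathbb Z$. With addition and $\mathit{meas}\,v=2v$, I holds and R fails. With multiplication and $\mathit{meas}=\mathit{id}$, R holds and I fails.

**Measurability.** Take the identity monad and real rewards, and let $\mathit{meas}$ be a $\mathbb Q$-linear projection of $\mathbb R$ onto $\mathbb Q$. Then I and E hold, so the criterion is correct. Hence measurability cannot be dropped from Theorems 3(b) and 4.

**The hypotheses of Theorem 1.** Without them, the first failure can occur arbitrarily late. The following theorem is proved in Appendix C.

**Theorem 11.** *For every $N\ge1$ there are criteria of each of the following kinds that are correct at all horizons up to $N$ but not at horizon $N+1$.*

- *(a) $M$ is the identity, $\mathit{zero}$ is right neutral, and $\oplus$ and $\mathit{meas}$ are monotone.*
- *(b) $M$ is the monad of non-empty lists, $\oplus$ is associative, and (C1) holds.*

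*Among the criteria of kind (a), correctness is not equivalent to any finite set of first-order sentences in $\oplus$, $\mathit{zero}$, $\mathit{meas}$ and $\sqsubseteq$.*

**Independence alone.** One might hope to gain new objectives by propagating whole structures of rewards, so that R is no longer needed. For monads such as distributions and non-empty sets, this gains only a change of scale. The proof is also in Appendix C.

**Proposition 12.** *Let $M$ be finitary with $M\{*\}$ a singleton, let rewards be real and let $\varphi$ be measurable. Then I holds if and only if $\mathit{meas}$ is constant or a strictly monotone function of a standard measure.*

Marthe et al. (2023) point out that their Theorem 2 does not cover discontinuous functionals. On finitely supported distributions, Proposition 12 and Corollary 5(b) replace their continuity assumption by measurability on point masses. The minimum and the maximum are the only additional objectives.

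## 8 Conclusion

The conditions of Brede and Botta are not necessary for the correctness of monadic backward induction. Under the hypotheses of Theorem 1, and in particular whenever rewards form a monoid, the exact conditions are independence and reflection, and every incorrect criterion fails on a two-step problem.

For real rewards and non-constant measures that are measurable on sure rewards, the original conditions are exact up to an additive constant. If the monad is also finitary and commutative, every correct measure is then a weighted mean, log-sum-exp, maximum or minimum, read through a monad morphism. Apart from lists, we have not classified the standard measures of non-commutative monads.

## References

Aczél, J. (1966) *Lectures on Functional Equations and Their Applications*. Academic Press.

Ávila Pires, B., Rowland, M., Borsa, D., Guo, Z. D., Khetarpal, K., Barreto, A., Abel, D., Munos, R. and Dabney, W. (2025) Optimizing return distributions with distributional dynamic programming. arXiv:2501.13028.

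Bellman, R. (1957) *Dynamic Programming*. Princeton University Press.

Benyamine, A., Grand-Clément, J., Petrik, M., Jordan, M. I. and Durmus, A. (2026) Dynamic programming for epistemic uncertainty in Markov decision processes. arXiv:2602.03381.

Bohnenblust, F. (1940) An axiomatic characterization of $L_p$-spaces. *Duke Math. J.* **6**:627–640.

Botta, N., Jansson, P. and Ionescu, C. (2017) Contributions to a computational theory of policy advice and avoidability. *J. Funct. Program.* **27**:e23.

Brede, N. and Botta, N. (2021) On the correctness of monadic backward induction. *J. Funct. Program.* **31**:e26. arXiv:2008.02143.

Debreu, G. (1954) Representation of a preference ordering by a numerical function. In *Decision Processes*, pp. 159–165. Wiley.

Fodor, J. and Marichal, J.-L. (1997) On nonstrict means. *Aequationes Math.* **54**:308–327.

Hammond, P. J. (1988) Consequentialist foundations for expected utility. *Theory and Decision* **25**:25–78.

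Karp, R. M. and Held, M. (1967) Finite-state processes and dynamic programming. *SIAM J. Appl. Math.* **15**:693–718.

Kupper, M. and Schachermayer, W. (2009) Representation results for law invariant time consistent functions. *Math. Financ. Econ.* **2**:189–210.

Marichal, J.-L., Mathonet, P. and Tousset, E. (1999) Characterization of some aggregation functions stable for positive linear transformations. *Fuzzy Sets and Systems* **102**:293–314.

Marthe, A., Garivier, A. and Vernade, C. (2023) Beyond average return in Markov decision processes. arXiv:2310.20266.

Rosas, F. E., Hyland, D. and Polani, D. (2026) Generalised Bellman recurrence and three dualities in sequential decision-making. arXiv:2607.18077.

# Appendices

## A Commuting topical functions

A binary function that commutes with itself is called *bisymmetric*. Continuous bisymmetric functions have been classified under strict monotonicity (Aczél, 1966), for symmetric non-strict means (Fodor and Marichal, 1997), and under monotonicity with invariance for both translation and scaling (Marichal et al., 1999). Here we have neither strictness, symmetry, idempotence nor scaling, so we argue directly.

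### A.1 Two arguments

**Lemma 13.** *A bisymmetric topical function $b$ that depends on both arguments is a $\lambda$-form for some $\lambda$, with both weights positive.*

*Proof.* Write $b(x,y)=x+g(y-x)$, where $g$ is non-decreasing and 1-Lipschitz. The derivative $p=g'\in[0,1]$ exists almost everywhere, and $g$ is its integral. Put $q=1-p$. Since $b$ depends on both arguments, the sets $A=\{p>0\}$ and $B=\{p<1\}$ are not null.

*An identity for $p$.* We differentiate
$$b(b(x,y),b(z,w))=b(b(x,z),b(y,w)).$$
The chain rule applies at almost every point. For the inner occurrences of $b$ this is clear. For the outer occurrence on the left, adding $t$ to $z$ and $w$ moves $b(z,w)-b(x,y)$ by $t$. By Fubini's theorem, this difference avoids any given null set almost everywhere. The right side is symmetric.

The gradient $(\pi_x,\pi_y,\pi_z,\pi_w)$ has sum $1$. The left and right sides give, respectively,
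$$\begin{aligned}
p(y-x)\pi_x&=q(y-x)\pi_y,& p(w-z)\pi_z&=q(w-z)\pi_w,\\
p(z-x)\pi_x&=q(z-x)\pi_z,& p(w-y)\pi_y&=q(w-y)\pi_w.
\end{aligned}$$
This linear system has a non-zero solution, so its determinant vanishes. Put $u=w-x$, $s=y-x$ and $s'=z-x$. For almost all $(u,s,s')$ we obtain
$$p(s)\,p(u-s)\,q(s')\,q(u-s')=q(s)\,q(u-s)\,p(s')\,p(u-s').\tag{8}$$

*Case 1: $0<p<1$ almost everywhere.* Put $\ell=\log(p/q)$, and substitute $s'=s+d$ and $u=s+t+d$ in (8). For almost all $(d,s,t)$,
$$\ell(t+d)-\ell(t)=\ell(s+d)-\ell(s).$$
The numbers $d$ for which $\ell(\cdot+d)-\ell$ is almost everywhere a constant $\kappa(d)$ form a subgroup of full measure, hence all of $\mathbb R$. The function $\kappa$ is additive.

By Fubini's theorem there is $s_0$ with $\kappa(d)=\ell(s_0+d)-\ell(s_0)$ for almost all $d$. So $\kappa$ is measurable, and therefore $\kappa(d)=\lambda d$ for some real $\lambda$. It follows that
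$$p(s)=\frac{Ce^{\lambda s}}{1+Ce^{\lambda s}}$$
almost everywhere, with $C>0$. Up to a constant, $g(s)$ is thus $\lambda^{-1}\log(1+Ce^{\lambda s})$ if $\lambda\ne0$, and $Cs/(1+C)$ if $\lambda=0$. Both give the required form.

*Case 2: at least one of $Z=\{p=0\}$ and $O=\{p=1\}$ is not null.* For measurable sets $S,T$, let $S\dotplus T$ be the set of $u$ for which $S\cap(u-T)$ is not null. It is the positivity set of the convolution of the two indicators. It is therefore non-empty when $S$ and $T$ are not null. It is also open, because the convolutions for bounded parts of $S$ and $T$ are continuous.

We claim that
$$(O\dotplus A)\cap(B\dotplus B)=\emptyset,\qquad (Z\dotplus B)\cap(A\dotplus A)=\emptyset.\tag{9}$$
If the first intersection were non-empty, it would have positive measure. Then a non-null set of triples would satisfy $s\in O$, $u-s\in A$ and $s',u-s'\in B$. On these triples the left side of (8) is positive and the right side is zero. For the second intersection, use $s,u-s\in A$, $s'\in Z$ and $u-s'\in B$ in the same way.

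If $Z$ were null, $O$ would not be, and $O\dotplus A=\mathbb R$ would contradict (9). Symmetrically, $O$ is not null.

Choose $u\in O\dotplus A$ and $u'\in Z\dotplus B$. Up to null sets, (9) gives $u-B\subseteq O$ and $u'-A\subseteq Z\subseteq B$. Hence $A+(u-u')\subseteq O$. The set
$$D=\{d: A+d\subseteq O\text{ up to a null set}\}$$
therefore has non-empty interior. It is closed under addition because $O\subseteq A$, so it contains a half-line. Replacing $b$ by $-b(-x,-y)$ replaces $p(s)$ by $p(-s)$ and exchanges $\infty$-forms with $-\infty$-forms. We may thus assume that $D\supseteq(d_0,\infty)$.

For $d>d_0$ the set $(A+d)\cap B$ is null. By Fubini's theorem, $t-s\le d_0$ for almost all $(s,t)\in A\times B$. Hence $\alpha=\operatorname{ess\,inf}A$ and $\beta=\operatorname{ess\,sup}B$ are finite. Since $A\cup B$ has full measure, $\alpha\le\beta$.

Almost every point above $\beta$ lies in $O$, so $O\dotplus A\supseteq(\alpha+\beta,\infty)$. If $\alpha<\beta$, the part of $B$ above $(\alpha+\beta)/2$ is not null. Then $B\dotplus B$ meets $(\alpha+\beta,\infty)$, contrary to (9). Hence $\alpha=\beta$, and $p$ is almost everywhere the indicator of $(\alpha,\infty)$. So $b(x,y)=\max(x,y-\alpha)+d$ for a constant $d$. ∎

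### A.2 Proof of (★)

We use one observation repeatedly. If a topical $h$ commutes with $f$, then it commutes with every function obtained from $f$ by adding constants to arguments and by identifying or permuting arguments. This holds because constants can be pulled out of $h$.

If every member of the set depends on only one argument, each has the form $u_i+d$. This is a $\lambda$-form for every $\lambda$.

Otherwise, let the member $f$ depend on at least two arguments, say including the first. For $a=(a_2,\dots,a_n)$ put
$$b_a(x,y)=f(y,x+a_2,\dots,x+a_n).$$
Some $b_a$ depends on both arguments. If not, $b_a(0,1)-b_a(0,0)$ lies in $\{0,1\}$ for every $a$, and it is constant by continuity. The value $0$ would make $f$ independent of its first argument. The value $1$ would make $f$ invariant under a common shift of all other arguments, and hence independent of them by monotonicity. Both are excluded.

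By the observation, this $b_a$ commutes with every member of the set. In particular it commutes with $f$, and so with itself. We apply Lemma 13 and shift the two arguments. It follows that one of the operations
$$(1-p)x+py\ \ (0<p<1),\qquad \lambda^{-1}\log(e^{\lambda x}+e^{\lambda y}),\qquad\max(x,y),\qquad\min(x,y)$$
commutes with every member $h$.

In the first case, $h$ preserves one proper convex combination. By iteration and continuity it preserves all of them, so it is affine. Being topical, it is a $0$-form.

In the second case, $z\mapsto\exp(\lambda\,h(\lambda^{-1}\log z))$ is positive, continuous and additive on $(0,\infty)^n$. It is therefore linear with non-negative coefficients, not all zero. So $h$ is a $\lambda$-form.

In the third case, let $\varepsilon_i^N$ have entry $0$ at $i$ and $-N$ elsewhere. For large $N$, the vector $u$ is the componentwise maximum of the vectors $u_i+\varepsilon_i^N$. Hence $h(u)=\max_i(u_i+h(\varepsilon_i^N))$. As $N\to\infty$, each $h(\varepsilon_i^N)$ decreases to a limit in $[-\infty,\infty)$. So $h$ is an $\infty$-form. The fourth case is symmetric. ∎

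## B Measures for particular monads

We prove Corollary 5. Direct calculation shows that the listed measures are standard. By Theorem 3, it remains to identify an arbitrary standard measure $m$.

**Sets and distributions.** Let $k$ be the full set, or the uniform distribution, on $n$ points. The $\lambda$-form $F_k$ is symmetric and vanishes at $0$. So it is $\lambda^{-1}\log(\frac1n\sum_i e^{\lambda u_i})$, the mean, the maximum or the minimum, according to $\lambda$.

For sets, the equality $\{0,0,1\}=\{0,1\}$ excludes finite $\lambda$. For distributions, we have determined $m$ whenever the probabilities are rational. Any other distribution can be approximated, from below and from above in the stochastic order, by rational ones with the same support. Applying (Mon) to monotone couplings extends the formula.

**Fuzzy sets.** Ordinary sets form a submonad, so $\lambda=\pm\infty$. Since $F_k(0)=0$, every $\theta(k)$ is normalised. By symmetry $\theta$ fixes the two-point fuzzy set $(1,1)$, so it preserves pointwise maxima.

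As $(1,t)$ is the maximum of $(1,0)$ and $(1,t)$, we have $\theta(1,t)=(1,w(t))$ for some $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. Every normalised fuzzy set is a maximum of such two-point ones, so $\theta(a)=w\circ a$. Preservation of $\mathbin{>\!\!>\!\!=}$ gives $w(st)=w(s)w(t)$, which also makes $w$ monotone. Hence $w(t)=t^\kappa$ on $(0,1)$ for some $\kappa\in[0,\infty]$.

**Lists.** The first part of the argument follows Bohnenblust (1940). By (C1) and (C2), $m$ is the fold of the associative topical operation $b(x,y)=m[x,y]$. Let $\delta_n$ be the measure of a list of $n$ zeros. Then
$$\delta_1=0,\qquad\delta_{n+l}=b(\delta_n,\delta_l),\qquad\delta_{nl}=\delta_n+\delta_l .$$
The sequence is monotone, because it is an orbit of the non-decreasing map $b(\cdot,0)$. Enclosing powers of $n$ between consecutive powers of $2$ gives $\delta_n=\delta_2\log_2n$.

If $\delta_2\ne0$, put $\lambda=(\log2)/\delta_2$. Then $b(x,y)=\lambda^{-1}\log(e^{\lambda x}+e^{\lambda y})$ at all points $(t+\delta_n,t+\delta_l)$. These points are dense, so the equation holds everywhere.

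If $\delta_2=0$, then $b$ is idempotent. Put $g(s)=b(0,s)$ and $h(s)=s-g(s)$. Both are non-decreasing and vanish at $0$. The equations $b(0,b(0,s))=b(0,s)=b(b(0,s),s)$ give $h\circ g=0=g\circ h$.

Suppose that $g(s)>0$ and $h(s')>0$ for some $s,s'$. Then $t=\min(g(s),h(s'))$ is positive and satisfies $g(t)=h(t)=0$, although $g(t)+h(t)=t$. So on the positive half-line $g$ is either zero or the identity. The same holds on the negative half-line. The four combinations are the first entry, the last entry, the maximum and the minimum.

Finally, let $\mathit{Val}=\mathbb N$ and let the criterion be correct. If $\varphi(u)=\varphi(v)$ with $u\ne v$, then I makes $\varphi$ eventually periodic. So an unbounded $\varphi$ is injective, and Theorem 3(a) applies. By (C3), $\mathit{meas}-c$ extends by translation to lists of integers. The extension is standard, since every instance of the conditions can be translated into $\mathbb N$. The argument above now applies over $\mathbb Z$. The case $\delta_2\ne0$ is impossible, because $\delta_3=\delta_2\log_23$ must be an integer. ∎

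## C Proofs for the discussion

### C.1 Proof of Theorem 11

(a) On $\mathbb N$ with the usual order, put
$$\mathit{zero}=0,\qquad r\oplus v=r+2\lfloor v/4\rfloor,\qquad\mathit{meas}\,v=v+2^N.$$
Let $d_n=2^{N+1}-2^{N+1-n}$. For $n<N$, the number $d_n$ is divisible by $4$ and $d_{n+1}=2^N+d_n/2$. By induction, $\mathit{val}\,T=\mathit{ret}\,T+d_n$ at every depth $n\le N$. So $\mathrm R_1,\dots,\mathrm R_N$ hold. Condition I is clear, and Lemma 8 gives correctness up to horizon $N$.

At depth $N+1$, consider a plan with first reward $r$ and remaining total $s$. Up to constants, its $\mathit{val}$ is $r+2\lfloor(s+2)/4\rfloor$ and its $\mathit{val}'$ is $r+2\lfloor s/4\rfloor$. Offer a choice between the reward sequences $(0,3,0,\dots,0)$ and $(1,0,\dots,0)$. Backward induction strictly prefers the first, but the second is strictly better.

(b) Let $\mathit{Val}=\mathbb N^2$, preordered by the first component, with $\mathit{zero}=(0,0)$ and $(u,i)\oplus(v,j)=(u+v,j)$. Put $\mathit{meas}\,[v]=v$. For a longer list with least first component $u$ and greatest second component $j$, let the measure be $(u,j+1)$ if $j<N$ and $(0,j+1)$ otherwise.

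Total rewards have second component $0$, and $\mathit{val}$ at depth $n$ has second component at most $n$. Up to depth $N$, the first components of $\mathit{val}$ and $\mathit{val}'$ are therefore those of the minimum measure, which is correct.

At depth $N+1$, a complete binary plan with all totals $2$ gets a $\mathit{val}$ with first component $0$. Backward induction rejects it in favour of a non-branching plan with total $1$.

*First-order conditions.* Consider a deterministic failure at horizon $n$. Keep only the competitor's trajectory and the greedy continuations from each of its states. This preserves the failure and leaves at most $n+1$ states per step and two controls per state. There are finitely many such shapes, each with finitely many rewards. So correctness at horizon $n$ is expressed by a first-order sentence $\sigma_n$.

The criteria of kind (a) are first-order axiomatisable. Suppose that, among them, a sentence $\sigma$ were equivalent to correctness. By the compactness theorem, $\sigma$ would follow from these axioms and $\sigma_1,\dots,\sigma_N$ for some $N$. This contradicts (a). ∎

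### C.2 Proof of Proposition 12

Standard measures and constants fulfil I. The condition is unchanged by strictly monotone transformations of the measure; for a decreasing transformation, exchange $\mu$ and $\nu$.

Conversely, assume I. Since $M\{*\}$ is a singleton, mapping a constant $v$ over any structure gives $\mathit{pure}\,v$. If $\varphi$ is constant, I lets us replace all rewards in a structure by $0$, so $\mathit{meas}$ is constant.

Otherwise, by Lemma 10 and a change of sign, we may assume that $\varphi$ is strictly increasing. Then I gives (Mon). Since $M$ is finitary, $\mathit{meas}\,\mu$ lies between two values of $\varphi$. So
$$m(\mu)=\sup\{v:\varphi(v)\le\mathit{meas}\,\mu\}$$
is finite. By I, translations preserve and reflect comparisons, and hence $m(t+\mu)=t+m(\mu)$.

We show that $\mathit{meas}=\varphi\circ m$, using the argument that Debreu (1954) gave for the lexicographic order. Suppose that $\mathit{meas}\,\mu\ne\varphi(m(\mu))$. For every real $t$, the open interval between $\mathit{meas}\,(t+\mu)$ and $\varphi(t+m(\mu))$ is then non-empty. For $t<t''<t'$, the intervals for $t$ and $t'$ lie on opposite sides of $\varphi(t''+m(\mu))$. This gives uncountably many disjoint open intervals, which is impossible.

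So $\mathit{meas}=\varphi\circ m$, and $m$ fulfils (C1), (C3) and (Mon). Every $\mu$ has the same measure as $\mathit{pure}\,(m(\mu))$. Condition I therefore gives $\mathit{meas}\,(\mathit{join}\,\xi)=\mathit{meas}\,(\mathit{map}\;m\;\xi)$, which is (C2) for $m$. ∎
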